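# THE MINIMAX PRICE OF INACCURATE TRANSITION PREDICTIONS IN ADVERSARIAL REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic Markov decision processes with bandit feedback in which the losses and the transition kernel both change adversarially, and an untrusted prediction of the kernel is supplied before each episode. Let $S,A,K,T$ be the numbers of states, actions, layers and episodes, and let $\mathcal E_T$ be the cumulative error of the predicted state distributions. We give an algorithm that is not told the errors and has regret $\tilde{\mathcal O}(S\sqrt{KAT}+\sqrt{KS}\,\mathcal E_T)$. With two actions, we prove that both terms are optimal up to subpolynomial factors for every polynomially bounded $T$. A prediction error therefore costs a learner about $\sqrt{S/K}$ times more than it costs a planner. In particular, a fixed simulator can reproduce the trajectories of every policy in every episode to within $S^{-0.49}$ in total variation, while every learner suffers linear regret for superpolynomially many episodes.

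## 1 INTRODUCTION

In an episodic adversarial Markov decision process (MDP), a learner crosses a layered state space repeatedly while the losses change. Anonymous (2027) gave the learner a possibly wrong prediction of a fixed transition kernel. Their regret bound ranges from $\tilde{\mathcal O}(K^{3/2}\sqrt{SAT})$ to $\tilde{\mathcal O}(KS\sqrt{AT})$ as the prediction deteriorates. A fixed kernel can be learned, however, and regret $\tilde{\mathcal O}(K\sqrt{SAT})$ is now attainable for large $T$ with no prediction (Li & Tsuchiya, 2026; Zhang, 2026).

Predictions matter much more in the setting that Anonymous (2027) leaves open, where the kernel and its prediction change between episodes. Without predictions, the regret there is $\Omega(\min\{T,\sqrt{2^KT}\})$ (Tian et al., 2021). Suppose that a prediction gets the state distributions of every policy right to within $\epsilon$. A planner who knows the losses gives up only $\mathcal O(K\epsilon)$ by trusting it. We ask:

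*How much does the same prediction error cost a learner?*

The answer is $\sqrt{KS}\,\epsilon$ per episode, up to subpolynomial factors.

### 1.1 Challenges

**Errors that cannot be learned away.** Each kernel produces only one trajectory, so confidence sets for it do not shrink. The errors can also be correlated with the losses, even when the observed transitions follow the predicted law exactly.

**Importance weights magnify errors.** Dividing an observed loss by a predicted visit probability also divides the prediction error by that probability. We need an estimator whose bias is small for every policy, including those that the learner rarely plays.

**Observed states help the learner.** In a tabular MDP, a learner that visits a state can read its loss. A lower bound must hide a large advantage at states that are visited often, and it may perturb the trajectories of each policy only slightly.

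### 1.2 Contributions

1. **Error-dependent guarantee.** Our algorithm, Grouped Importance Weighting (GIW), has regret $\tilde{\mathcal O}(S\sqrt{KAT}+\sqrt{KS}\,\mathcal E_T)$ with high probability against an adaptive adversary. It needs no bound on the errors.
2. **Optimality of the error term.** No learner improves the coefficient $\sqrt{KS}$ by a polynomial factor, even if its leading term may be any polynomial in $S$ times a sublinear power of $T$. The lower bound uses two actions and one fixed prediction, and it holds at every error level.
3. **Optimality of the leading term.** With changing kernels, a leading term linear in $S$ is necessary even when all predictions are exact.
4. **Unified characterization.** When $T$ is polynomially bounded and either $A$ or $K$ is subpolynomial, the minimax regret is $\min\{KT,\ S\sqrt{KAT}+\sqrt{KS}\,\mathcal E_T\}$ up to subpolynomial factors.

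The lower bounds assume a horizon of at least squared-logarithmic length.

## 2 RELATED WORK

**Adversarial transitions.** Abbasi-Yadkori et al. (2013) introduced changing kernels and gave evidence of computational hardness. Under bandit feedback the regret is exponential in the horizon (Tian et al., 2021; Wang et al., 2026). Schlisselberg et al. (2026) reduce the exponent to the number of adversarial layers.

The closest upper bound is $\tilde{\mathcal O}(KS\sqrt{AT}+KS^4A(1+C^P))$, due to Jin et al. (2023), where
$$C^P=\min_P\sum_{t,k}\max_{s\in\mathcal S_k,\,a}\|P_t(\cdot|s,a)-P(\cdot|s,a)\|_1 .$$
Their algorithm is efficient and is not given the minimizing kernel. If that kernel is supplied as the prediction, then $\mathcal E_T\le C^P$, and we lower the coefficient from $KS^4A$ to $\sqrt{KS}$. Changing predictions can have $\mathcal E_T=0$ while $C^P=\Omega(T)$.

**Transition predictions.** Anonymous (2027) and Lyu et al. (2025) study predictions of a fixed kernel. Wagenmaker et al. (2024) use a simulator to compute exploration policies for a fixed environment.

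**Misspecified linear bandits.** In dimension $d$, misspecification is amplified by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Liu et al. (2024) attain this coefficient for adversarial linear bandits with a fixed action set. The known lower bounds use a very large set of nearly orthogonal feature vectors. We show that the amplification also occurs in tabular MDPs with two actions and fully observed states.

**Techniques.** The algorithm builds on exponential weights (Auer et al., 2002), implicit exploration (Neu, 2015), outlier removal (Dunagan & Vempala, 2004), and the least-squares extrapolation bound used by Lattimore et al. (2020). The main lower bound borrows polynomial fingerprints from interactive proofs (Lund et al., 1992). It also uses random kernels that average to a fixed one, as Tian et al. (2021) do. The second lower bound splits time into independent bandit tasks, following Seldin & Lugosi (2016).

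## 3 PRELIMINARIES

The state space consists of disjoint layers $\mathcal S_0,\dots,\mathcal S_K$ with $S$ states in total. The first and last layers are singletons, and transitions go from each layer to the next. There are $A\ge2$ actions and $T\ge 2$ episodes. The MDP has *width* $W\ge2$ if every interior layer has $W$ states, in which case $S\le KW$.

Before episode $t$, an adversary who knows the past chooses a kernel $P_t$, a prediction $\tilde P_t$ and losses $\ell_t(s,a)\in[0,1]$. The learner sees $\tilde P_t$ and plays one episode in $P_t$. It observes its trajectory and the losses along it.

Let $\Pi$ be the set of deterministic Markov policies, so $\ln|\Pi|\le S\ln A$. Write $q^\pi_{t,k}$ for the law of the layer-$k$ state under $\pi$ and $P_t$, and $V_t(\pi)$ for the expected total loss. The same quantities under $\tilde P_t$ are $\tilde q^\pi_{t,k}$ and $\tilde V_t(\pi)$. Let $\mathbb E_t$ condition on the past and on $(P_t,\tilde P_t,\ell_t)$, and let $\bar V_t$ be the learner's expected loss under $\mathbb E_t$. The *regret* is
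$$Reg_T=\sum_{t=1}^T\bar V_t-\min_{\pi\in\Pi}\sum_{t=1}^TV_t(\pi).$$

**Definition 1** (Prediction Error)**.** *Set*
$$\epsilon_t=\max_{\pi\in\Pi}\max_k\|q^\pi_{t,k}-\tilde q^\pi_{t,k}\|_1,\qquad \mathcal E_T=\sum_{t=1}^T\epsilon_t .$$

A randomized Markov policy is a mixture of members of $\Pi$. Hence every Markov policy satisfies
$$|V_t(\pi)-\tilde V_t(\pi)|\le K\epsilon_t. \tag{1}$$

## 4 LEARNING WITH TIME-VARYING PREDICTIONS

GIW keeps a distribution over $\Pi$ and divides the policies into a few groups. It evaluates each policy using only the episodes played by that policy's group. In this section we fix an episode and drop the index $t$. Put
$$\iota=2\ln(1+T^2),\qquad \beta_k=\iota|\mathcal S_k|.$$

**Algorithm 1:** GIW

**Input:** number of episodes $T$ and confidence level $\delta\in(0,1)$.

**Initialization:** $p_1$ is uniform on $\Pi$, and $\eta=\iota^{-1}\sqrt{\ln(2|\Pi|/\delta)/(KSAT)}$.

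**for** $t=1,\dots,T$ **do**

- Receive $\tilde P_t$. For each $k$, select the $k$-groups of Lemma 1 for $p_t$.
- Independently draw $k$ uniformly from $\{0,\dots,K-1\}$ and $\sigma\sim p_t$.
- If $\sigma$ lies in a selected $k$-group $\mathcal G$, play $\sigma$ before layer $k$ and the policy $\bar\pi_{\mathcal G}$ of (2) from layer $k$ on. Otherwise play $\sigma$ throughout.
- Compute $\hat V_t$ by (3), and set $p_{t+1}(\pi)\propto p_t(\pi)/(1+\eta\hat V_t(\pi))$.

**end**

### 4.1 Groups of Policies

Let $p$ have full support on $\Pi$. For a layer $k$ and a nonempty set $\mathcal G\subseteq\Pi$, define
$$\nu=p(\cdot\mid\mathcal G),\qquad \Sigma=T^{-2}I+\mathbb E_{\sigma\sim\nu}\big[\tilde q_k^\sigma(\tilde q_k^\sigma)^\top\big].$$
Call $\mathcal G$ a *$k$-group* if $(\tilde q_k^\pi)^\top\Sigma^{-1}\tilde q_k^\pi\le\beta_k$ for every $\pi\in\mathcal G$. A few groups cover almost all of $p$ (proof in Appendix A.1).

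**Lemma 1.** *For every $k$ there are at most $\iota$ disjoint $k$-groups whose union has $p$-mass at least $1-1/T$.*

Each group has a Markov policy, defined on all layers $j$ by
$$\bar\pi_{\mathcal G}(a|s)=\frac{\mathbb E_{\sigma\sim\nu}\big[\tilde q_j^\sigma(s)\mathbf 1\{\sigma(s)=a\}\big]}{\mathbb E_{\sigma\sim\nu}\big[\tilde q_j^\sigma(s)\big]},\qquad s\in\mathcal S_j. \tag{2}$$
It is uniform where the denominator vanishes.

### 4.2 Loss Estimation

For $\pi,\sigma$ in a $k$-group $\mathcal G$ and $s\in\mathcal S_k$, define
$$\omega(\pi,\sigma)=\big|(\tilde q_k^\pi)^\top\Sigma^{-1}\tilde q_k^\sigma\big|,\qquad m^\pi(s)=\mathbb E_{\sigma\sim\nu}\big[\omega(\pi,\sigma)\tilde q_k^\sigma(s)\big],\qquad r^\pi(s)=\min\Big\{1,\frac{\tilde q_k^\pi(s)}{m^\pi(s)}\Big\},$$
with $r^\pi(s)=0$ if $m^\pi(s)=0$. Suppose that the learner draws $(k,\sigma)$ with $\sigma$ in a selected $k$-group $\mathcal G$, and visits $(s_k,a_k)$ in layer $k$. For $\pi\in\mathcal G$ it sets
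$$\hat V(\pi)=\frac{K\,\omega(\pi,\sigma)\,r^\pi(s_k)}{p(\mathcal G)}\cdot\frac{\mathbf 1\{a_k=\pi(s_k)\}}{\bar\pi_{\mathcal G}(a_k|s_k)}\,\ell(s_k,a_k). \tag{3}$$
All other estimates are zero.

Let $\tilde{\mathbb E}$ denote expectation when the episode is played in $\tilde P$ instead of $P$. The next lemma describes the estimator under the prediction (proof in Appendix A.2).

**Lemma 2.** *Under $\tilde P$ the following hold.*

*(a) The learner's expected loss is $\sum_\pi p(\pi)\tilde V(\pi)$.*

*(b) $\tilde{\mathbb E}\hat V(\pi)\le\tilde V(\pi)$ for all $\pi$, and $\sum_\pi p(\pi)\big(\tilde V(\pi)-\tilde{\mathbb E}\hat V(\pi)\big)\le2S\iota/T$.*

*(c) $\sum_\pi p(\pi)\,\tilde{\mathbb E}[\hat V(\pi)^2]\le KSA\iota^2$.*

Passing to the true kernel changes the expectations by a controlled amount (proof in Appendix A.3).

**Lemma 3.** *For every $\pi\in\Pi$ and every function $\chi$ with $0\le\chi(x)\le x$ on $[0,\infty)$,*
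$$\big|\mathbb E_t\,\chi(\hat V(\pi))-\tilde{\mathbb E}\,\chi(\hat V(\pi))\big|\le\sqrt{KS\iota}\;\epsilon_t .$$

**Remark 1.** Lemma 3 holds however small $p(\pi)$ is, so the algorithm needs no bonus tuned to the error. Switching to $\bar\pi_{\mathcal G}$ makes the action weight in (3) exact, which keeps $A$ out of the bias.

## 5 THEORETICAL RESULTS

### 5.1 Regret Upper Bound

The three lemmas give the following guarantee (proof in Appendix B).

**Theorem 1** (Error-Dependent Regret Bound)**.** *Against any adaptive adversary, with probability at least $1-\delta$, GIW satisfies*
$$Reg_T\le4\iota\sqrt{KSAT\ln(2|\Pi|/\delta)}+2S\iota+4\sqrt{KS\iota}\;\mathcal E_T=\tilde{\mathcal O}\big(S\sqrt{KAT}+\sqrt{KS}\,\mathcal E_T\big).$$

If the whole loss function were revealed after each episode, exponential weights on $\tilde V_t$ would pay only $2K\mathcal E_T$ for the errors, by (1). We show next that bandit feedback forces the larger coefficient.

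### 5.2 Regret Lower Bounds

The lower bounds apply to all learners, including those that randomize, use history within an episode, and know the error level. In each bound the adversary's sequence is fixed in advance.

**Theorem 2** (Amplification of Prediction Error)**.** *For every $\gamma\in(0,1/4)$ there are $c,W_0>0$ with the following property. Let $W\ge W_0$, $K\ge2\log_2^2W$, $A\ge2$, $\epsilon>0$ and $T\le W^{c\ln\ln W}$. There is a kernel $\tilde P$ of width $W$ such that, for every learner, some sequence with $\tilde P_t=\tilde P$ and $\epsilon_t\le\epsilon$ for all $t$ gives*
$$\mathbb E[Reg_T]\ge\tfrac18KT\min\{1,\ W^{1/2-\gamma}\epsilon\}.$$
*Moreover, under every history-dependent policy, the trajectory laws of $P_t$ and $\tilde P$ are within $\ell_1$ distance $\epsilon$.*

The proof is in Appendix C. The predicted MDP asks the learner for overlapping pieces of a long secret, and its state keeps random fingerprints of the most recent pieces. The loss is low when these fingerprints are correct. A learner that does not know the secret can still obtain correct fingerprints by luck. To do so, it must almost always pass through states that hold old incorrect fingerprints together with about $m$ lucky ones.

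Over a field of size $Q$, no policy reaches such states with probability much above $Q^{-m}$. The adversary can therefore alter their transitions at little cost. Each fingerprint takes two field elements, so the width is about $Q^{2m}$. This gives the exponent $1/2$.

**Remark 2.** Averaged over the adversary's randomness, the observed transitions in this construction have exactly the predicted law. A likelihood test on transitions, such as the one used by Anonymous (2027), cannot distinguish this prediction from an exact one.

Theorem 2 also rules out trading a larger leading term for a smaller coefficient (proof in Appendix D.2).

**Corollary 1.** *Fix $C,\alpha>0$, and let $A=2$ and $2\log_2^2W\le K\le W^C$. Suppose that for every $T$ a learner guarantees $\mathbb E[Reg_T]\le S^CT^{1-\alpha}+\Lambda\mathcal E_T$ at width $W$. Then $\Lambda\ge W^{-o(1)}\sqrt{KS}$ as $W\to\infty$.*

The leading term of Theorem 1 is necessary as well (proof in Appendix D.1).

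**Theorem 3** (Zero-Error Lower Bound)**.** *There is an absolute constant $c>0$ with the following property. For all large $W$, all $K\ge2\log_2^2W$, all $A,T\ge 2$ and every learner, some sequence of width $W$ with $\tilde P_t=P_t$ gives*
$$\mathbb E[Reg_T]\ge\frac{c\,\min\{KT,\ S\sqrt{KAT}\}}{\min\{K,\sqrt A\}\,\ln W}.$$

### 5.3 Minimax Regret

Let $\mathfrak R(T,\mathcal E)$ be the minimax expected regret over sequences of width $W$ with $\mathcal E_T\le\mathcal E$. Combining the bounds gives the following (proof in Appendix D.2).

**Theorem 4** (Unified Regret Characterization)**.** *Fix $\gamma\in(0,1/4)$ and $C>0$. For all large $W$, all $K\ge2\log_2^2W$, all $T\le W^C$ and all $\mathcal E\ge0$,*
$$\frac{W^{-\gamma}}{\min\{K,\sqrt A\}}\,\Phi\ \le\ \mathfrak R(T,\mathcal E)\ \le\ \mathcal O\big(\ln^{3/2}(AT)\big)\,\Phi,\qquad \Phi=\min\big\{KT,\ S\sqrt{KAT}+\sqrt{KS}\,\mathcal E\big\}.$$

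With two actions, this determines the polynomial dependence on $S$, $K$, $T$ and $\mathcal E$ simultaneously. The factor $\min\{K,\sqrt A\}$ arises only in the leading term.

## 6 CONCLUSION

Accurate transition predictions remove the exponential cost of adversarial dynamics, and each unit of prediction error costs about $\sqrt{KS}$ in regret. The results are statistical, since GIW enumerates $\Pi$. The lower bound concerns the error of Definition 1, and we do not claim that $\sqrt{KS}$ is optimal for the larger measure $C^P$. Some limit on $T$ in Theorem 2 is unavoidable, because prediction-free algorithms eventually have sublinear regret. How far the limit $W^{c\ln\ln W}$ can be raised remains open.

## A PROOFS FOR THE ESTIMATOR

### A.1 Proof of Lemma 1

Write $\phi_\pi=\tilde q_k^\pi$, so $\|\phi_\pi\|_2\le1$. Let $p'$ be $p$ conditioned on the policies not yet grouped, and start with $\mathcal G$ equal to this set. Maintain
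$$M=T^{-2}I+\sum_{\pi\in\mathcal G}p'(\pi)\phi_\pi\phi_\pi^\top .$$
While some $\pi\in\mathcal G$ has $\phi_\pi^\top M^{-1}\phi_\pi>\beta_k$, remove it from $\mathcal G$. This multiplies $\det M$ by
$$1-p'(\pi)\phi_\pi^\top M^{-1}\phi_\pi\le e^{-\beta_kp'(\pi)}.$$
The eigenvalues of $M$ stay in $[T^{-2},1+T^{-2}]$. So the determinant falls in total by a factor of at most $(1+T^2)^{|\mathcal S_k|}=e^{\beta_k/2}$, and the removed $p'$-mass is at most $1/2$.

For the final set we have $\Sigma\succeq M$, so it is a $k$-group. Repeat on the removed policies, if there are any. After $\lceil\log_2T\rceil\le\iota$ rounds, the ungrouped mass is at most $1/T$. □

### A.2 Proof of Lemma 2

Fix a selected $k$-group $\mathcal G$ and $\pi,\sigma\in\mathcal G$. The Cauchy–Schwarz inequality and the identity $\mathbb E_{\sigma\sim\nu}\,\omega(\pi,\sigma)^2=\phi_\pi^\top\Sigma^{-1}(\Sigma-T^{-2}I)\Sigma^{-1}\phi_\pi$ give
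$$\omega(\pi,\sigma)\le\beta_k,\qquad \mathbb E_{\sigma\sim\nu}\,\omega(\pi,\sigma)\le\sqrt{\beta_k}. \tag{4}$$

**(a)** Condition on $k$ and on $\sigma\in\mathcal G$. Until layer $k$ the learner follows a policy drawn from $\nu$. By (2) and induction on the layer, its state-action marginals under $\tilde P$ also agree with those of the mixture $\nu$ from layer $k$ on. Average over the groups, the ungrouped policies and $k$.

**(b)** We have
$$\phi_\pi=\mathbb E_{\sigma\sim\nu}\big[(\phi_\pi^\top\Sigma^{-1}\phi_\sigma)\phi_\sigma\big]+T^{-2}\Sigma^{-1}\phi_\pi .$$
The first term is at most $m^\pi$ in every coordinate. Since $\Sigma\succeq T^{-2}I$, the second has $\ell_1$ norm at most $\sqrt{|\mathcal S_k|\beta_k}/T\le\beta_k/T$. Hence $\sum_s(\phi_\pi(s)-m^\pi(s))_+\le\beta_k/T$.

If $r^\pi(s)>0$, then $\phi_\pi(s)>0$, and so $\bar\pi_{\mathcal G}(\pi(s)|s)>0$. The contribution of layer $k$ to $\tilde{\mathbb E}\hat V(\pi)$ is therefore
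$$\sum_sm^\pi(s)r^\pi(s)\ell(s,\pi(s))=\sum_s\min\{m^\pi(s),\phi_\pi(s)\}\,\ell(s,\pi(s)).$$
This is at most the layer-$k$ term of $\tilde V(\pi)$, and it falls short by at most $\beta_k/T$. An ungrouped policy has contribution zero and falls short by at most $1$. The $p$-average shortfall is thus at most $\sum_k(\beta_k+1)/T\le2S\iota/T$.

**(c)** By (4), and because $r^\pi\le1$ and $m^\pi r^\pi\le\phi_\pi$, the pair $(k,\mathcal G)$ contributes at most
$$K\beta_k\,\mathbb E_{\pi\sim\nu}\sum_{s:\,\phi_\pi(s)>0}\frac{\phi_\pi(s)}{\bar\pi_{\mathcal G}(\pi(s)|s)}\le K\beta_kA .$$
The inequality follows from (2) after splitting the sum according to the action $\pi(s)$. Sum over at most $\iota$ groups per layer, and use $\sum_k\beta_k\le S\iota$. □

### A.3 Proof of Lemma 3

Since $\chi(0)=0$, only layers $k$ at which $\pi$ belongs to a selected group $\mathcal G$ contribute. The contribution of such a layer to $\mathbb E_t\chi(\hat V(\pi))$ is $\mathbb E_{\sigma\sim\nu}\sum_sq_k^\sigma(s)h_\sigma(s)$, where
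$$h_\sigma(s)=\frac{p(\mathcal G)\,\bar\pi_{\mathcal G}(\pi(s)|s)}{K}\ \chi\!\left(\frac{K\,\omega(\pi,\sigma)\,r^\pi(s)\,\ell(s,\pi(s))}{p(\mathcal G)\,\bar\pi_{\mathcal G}(\pi(s)|s)}\right).$$
Here $h_\sigma(s)=0$ if $\bar\pi_{\mathcal G}(\pi(s)|s)=0$. Under $\tilde P$ the same formula holds with $\tilde q_k^\sigma$ in place of $q_k^\sigma$.

We have $0\le h_\sigma(s)\le\omega(\pi,\sigma)$. By (4), the two contributions differ by at most $\sqrt{\beta_k}\,\epsilon_t$. Finally, $\sum_{k<K}\sqrt{\beta_k}\le\sqrt{KS\iota}$. □

## B PROOF OF THEOREM 1

Let $\psi(x)=x/(1+\eta x)$ and $Y_t=\sum_\pi p_t(\pi)\psi(\hat V_t(\pi))$. The normalizing constant in the update is $1-\eta Y_t$. Hence, for every $\pi$,
$$\prod_{t=1}^T(1-\eta Y_t)\big(1+\eta\hat V_t(\pi)\big)=\frac1{|\Pi|\,p_{T+1}(\pi)}\ge\frac1{|\Pi|}. \tag{5}$$

For nonnegative adapted variables $X_t$, the products $\prod_{\tau\le t}X_\tau e^{1-\mathbb E_\tau X_\tau}$ form a supermartingale, because $xe^{1-x}\le1$. By Markov's inequality, except with probability $\delta/(2|\Pi|)$,
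$$\sum_t\ln X_t\le\sum_t(\mathbb E_tX_t-1)+\ln(2|\Pi|/\delta).$$
Apply this to $X_t=1-\eta Y_t$, and to $X_t=1+\eta\hat V_t(\pi)$ for each $\pi$. With (5), we obtain that with probability at least $1-\delta$, for all $\pi$,
$$\sum_t\big(\mathbb E_tY_t-\mathbb E_t\hat V_t(\pi)\big)\le\frac{3\ln(2|\Pi|/\delta)}\eta. \tag{6}$$

**The learner.** By (1) and Lemma 2(a), $\bar V_t\le\sum_\pi p_t(\pi)\tilde V_t(\pi)+K\epsilon_t$. Next apply Lemma 3 with $\chi=\psi$, the inequality $\psi(x)\ge x-\eta x^2$, and Lemma 2(b,c). Since $K\le\sqrt{KS\iota}$, we get
$$\bar V_t\le\mathbb E_tY_t+\frac{2S\iota}T+\eta KSA\iota^2+2\sqrt{KS\iota}\,\epsilon_t .$$

**The comparator.** Lemma 3 with $\chi(x)=x$, Lemma 2(b) and (1) give
$$\mathbb E_t\hat V_t(\pi)\le V_t(\pi)+2\sqrt{KS\iota}\,\epsilon_t .$$

Sum both inequalities over $t$, combine them with (6), and substitute the value of $\eta$. □

## C PROOF OF THEOREM 2

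It suffices to use two actions, since further actions can duplicate one of them. Throughout, $\gamma$ is fixed, $W$ is large, and $o(1)$ refers to $W\to\infty$.

### C.1 Notation and Preliminaries

Set $\theta=\gamma/3$, $B=\lceil1/\theta\rceil$, $D=\lceil2/\theta^2\rceil$ and $w=\log_2W$. Define
$$b=\lfloor\sqrt w\rfloor,\qquad L=\lfloor\log_{BD+1}b\rfloor,\qquad n=Lb,\qquad Q=2^{\lfloor(w-1)/((2B+3)b)\rfloor}.$$
Then $L=\Theta(\ln\ln W)$, $b^b=W^{o(1)}$ and $Q^b=W^{1/(2B+3)-o(1)}$. For large $W$ we also have $L>B$, $n\le w$ and $2nb\le Q$. Let $\mathbb F$ be the field with $Q$ elements, and put
$$\rho=\min\{1,\ W^{1/2-\gamma}\epsilon\}.$$

**Lemma 4.** *There are sets $\Gamma(1),\dots,\Gamma(b)\subseteq[b]$ of size at most $D$ such that every $X\subseteq[b]$ with $|X|\ge\theta b$ meets $\Gamma(i)$ for more than $(1-\theta)b$ indices $i$.*

*Proof.* Form each $\Gamma(i)$ from $D$ independent uniform samples. The claim fails only if there are sets $X,Y$ of size at least $\theta b$ with $\Gamma(i)\cap X=\emptyset$ for all $i\in Y$. This has probability at most $4^b(1-\theta)^{D\theta b}\le4^be^{-2b}<1$. □

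A *position* is a pair $v=(j,i)\in[L]\times[b]$. The positions with first coordinate $j$ form *block* $j$. The *parents* of $(j,i)$ are the positions $(j',i')$ with $j-B\le j'<j$ and $i'\in\Gamma(i)$.

A *message* for $v$ is defined recursively as one element of $\mathbb F$, followed by one message for each parent of $v$ in a fixed order. Its length depends only on $v$ and is at most $(BD+1)^{j-1}\le b$. We read a message $g$ as a polynomial $g(x)$ of degree less than $b$, whose constant coefficient is the first element.

### C.2 The Prediction

From the initial state, $\tilde P$ moves to a sink with probability $1-\rho$. The sink is absorbing and has one copy per layer. With probability $\rho$, the kernel instead runs a protocol that treats the positions in lexicographic order. At position $v$:

1. The learner enters a message $g$ for $v$, one bit per layer.
2. Each parent of $v$ has a stored fingerprint $(x',y')$. If the part $g'$ of $g$ belonging to some parent has $g'(x')\ne y'$, the next state is the sink.
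3. Otherwise a uniform *coin* $x\in\mathbb F$ is drawn. The fingerprint $(x,g(x))$ is stored for $v$, and $g$ is erased.

Steps 2 and 3 form one transition. While block $j$ is processed, the state holds the current message and the fingerprints already produced in blocks $j-B,\dots,j$. Each layer therefore needs at most $Q^{(2B+3)b}+1\le W$ states. We pad it with unreachable states.

The protocol ends by layer $1+n(b\log_2Q+1)\le w^2\le K/2$. From then on, the state retains the fingerprints of the last $B$ blocks until layer $K-1$, whatever the actions. These layers form the *tail*, and there are at least $K/2$ of them.

### C.3 The Adversary

The adversary draws a uniform secret $f\in\mathbb F^{[L]\times[b]}$ once. The *honest message* $g_v^f$ is $f_v$ followed by the honest messages of the parents of $v$. We use the following terms.

- A fingerprint $(x,y)$ at $v$ is *true* if $y=g^f_v(x)$, and *false* otherwise.
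- A block is *bad* if it has at least $\theta b$ false fingerprints, and *good* otherwise.
- A coin $x$ at $v$ is *lucky* if the entered message satisfies $g\ne g_v^f$ and $g(x)=g_v^f(x)$.
- A state that is processing block $j>B$ is *suspicious* if block $j-B$ is bad and blocks $j-B+1,\dots,j-1$ are good.

Given $f$, the current state determines whether it is suspicious and which coins are lucky. At most a fraction $b/Q$ of the coins are lucky. If a parent of $v$ has a false fingerprint, then the honest message fails Step 2. Consequently,
$$\text{a true fingerprint with a false parent comes from a lucky coin.} \tag{7}$$

In every episode, the adversary draws fresh independent variables $Z_v$, one for each position. Each equals $2n$ with probability $1/(2n)$ and $0$ otherwise. Thus $\mathbb EZ_v=1$ and $\Pr[Z\equiv0]\ge1/2$.

The kernel $P_t$ equals $\tilde P$ except in Step 3 at suspicious states. There, each lucky coin at $v$ receives probability $Z_v/Q$, and the remaining mass is divided equally among the other coins. This is a distribution because $2nb\le Q$.

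Losses before the tail are zero. A tail state has loss $0$ if it is not the sink, its $B$ stored blocks are good, and $Z\equiv0$. Otherwise it has loss $1$.

### C.4 The Prediction Is Accurate

**Lemma 5.** *For every $f$, every $Z$ and every history-dependent policy, the trajectory laws under $P_t$ and $\tilde P$ are within $\ell_1$ distance $\epsilon$.*

*Proof.* The two processes can be coupled until the first suspicious state. So the distance is at most twice the probability of reaching such a state under $\tilde P$.

Suppose that block $j-B$ is bad and the next $B-1$ blocks are good. In each of these good blocks, Lemma 4 shows that more than $(1-\theta)b$ positions have a false parent in block $j-B$. More than $(1-\theta)b$ positions also have true fingerprints. By (7), the $B-1$ blocks together contain at least $(1-2\theta)(B-1)b$ lucky coins.

Under $\tilde P$, each coin is lucky with conditional probability at most $b/Q$ given the past. Take a union bound over $j$ and over the set of lucky positions. The probability of reaching a suspicious state is at most
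$$\rho\,L\,2^{Bb}\,(b/Q)^{(1-2\theta)(B-1)b}=\rho\,W^{-(1-2\theta)\frac{B-1}{2B+3}+o(1)}.$$
Now
$$(1-2\theta)\frac{B-1}{2B+3}\ge\frac12(1-2\theta)\Big(1-\frac{5\theta}2\Big)\ge\frac12-\frac{3\gamma}4 .$$
So for large $W$ the probability is at most $\frac12\rho W^{-1/2+\gamma}\le\epsilon/2$. □

### C.5 The Advantage Is Hidden

Call a trajectory *successful* if it completes the protocol with all $L$ blocks good.

**Lemma 6.** *Fix $f$.*

*(a) Averaged over $Z$, the trajectory up to the start of the tail has the same law as under $\tilde P$, for every policy.*

*(b) Almost surely, an unsuccessful trajectory has loss $1$ throughout the tail.*

*Proof.* (a) Each $Z_v$ affects one layer only. The transition probabilities of that layer are affine in $Z_v$ and equal those of $\tilde P$ at $Z_v=1$. By independence, the expected product of transition probabilities along any path equals the product under $\tilde P$. The losses before the tail are zero and reveal nothing.

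(b) Suppose that the tail loss is $0$. Then $Z\equiv0$ and the last $B$ blocks are good. Assume that some block is bad, and let $j\le L-B$ be the last one. Block $j+B$ is then processed at suspicious states, where lucky coins have probability zero. By Lemma 4 and (7), more than $(1-\theta)b$ of its fingerprints are false. So block $j+B$ is bad, which contradicts the choice of $j$. □

**Lemma 7.** *Any fixed trajectory is successful for at most a fraction $\zeta=W^{-L/(4B+6)}$ of the secrets.*

*Proof.* We may assume that the trajectory completes the protocol. Reveal the coordinates of $f$ in lexicographic order. The constant coefficient of $g_v^f$ is $f_v$, and its other coefficients are earlier coordinates of $f$. So the fingerprint at $v$ is true for exactly one value of $f_v$. The fingerprints are therefore independently true, each with probability $1/Q$. All blocks are good with probability at most $(2^bQ^{-(1-\theta)b})^L\le\zeta$. □

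*Proof of Theorem 2.* Lemma 5 gives both accuracy claims. Since $L=\Theta(\ln\ln W)$, we can choose $c$ so that $T\zeta\le1/4$.

Consider a reference run of the learner in which transitions follow $\tilde P$ and every tail loss is $1$. This run is independent of $f$. By Lemma 7, each of its episodes is successful with probability at most $\rho\zeta$.

By Lemma 6, the real run can be coupled with the reference run until the tail of the first successful episode. Every later episode enters the protocol with conditional probability $\rho$. Hence episode $t$ of the real run is successful with probability at most
$$\rho\zeta+\rho(t-1)\zeta\le\rho/4 .$$
So in every episode the learner avoids the tail loss with probability at most $\rho/4$.

Now consider the policy that enters the honest messages. Its actions depend only on the layer, so it belongs to $\Pi$. It passes every check, and all its fingerprints are true. It therefore avoids the tail loss with probability $\rho\Pr[Z\equiv0]\ge\rho/2$.

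The tail has at least $K/2$ layers, so the expected regret is at least $\rho KT/8$. This is an average over sequences drawn before the interaction, and at least one of them attains it. □

## D PROOFS OF THE REMAINING RESULTS

### D.1 Proof of Theorem 3

Let $h=\lfloor\log_2W\rfloor+1$. Within layers $1,\dots,\lfloor K/2\rfloor$, choose $\lfloor K/(2h)\rfloor$ disjoint *slots* of $h$ consecutive layers. Assign $\lfloor W/(2h)\rfloor$ *tasks* to each slot. The total number of tasks is $M_0\ge KW/(16h^2)$.

**Kernels.** A task is a complete binary tree with $h$ levels, so it has between $W/2$ and $W$ leaves. Each level is placed in the corresponding layer of the slot by an independent uniformly random injection. The task's kernel is deterministic and leads from the initial state to the root. In the tree, one action goes left and all others go right. From the $i$-th leaf the kernel goes to the $i$-th state of every later interior layer. The prediction equals this kernel.

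**Losses.** There are two versions, each with $N$ arms and a loss multiplier $\mu$.

- (i) The arms are the leaves. The loss of the chosen arm is charged in every layer from $\lfloor K/2\rfloor+1$ to $K-1$. Here $N\ge W/2$ and $\mu\ge K/3$.
- (ii) The arms are the leaf-action pairs, and the loss is charged once. Here $N\ge WA/2$ and $\mu=1$.

All other losses are zero. Each task has an independent, uniformly random special arm. Arm losses are independent Bernoulli variables, with mean $1/2-\Delta$ for the special arm and $1/2$ for the others. Play $M=\min\{M_0,T\}$ tasks for $\tau=\lfloor T/M\rfloor$ episodes each, and give any remaining episodes zero loss. Set $\Delta=\frac1{12}\min\{1,\sqrt{N/\tau}\}$.

**The comparator.** The states on the paths to the special arms are uniform in their layers and independent across tasks. So a given path shares a state with another task's path with probability at most $h\cdot\frac W{2h}\cdot\frac1W=\frac12$. A single policy in $\Pi$ chooses the special arm in every task whose path has no such collision. In expectation, it chooses special arms in at least $M\tau/2$ episodes.

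**The learner.** Fix a task, and condition on its kernel and on all earlier episodes. Let $u_i$ be the expected number of pulls of arm $i$ in this task when no arm is special. We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\Delta))\le4\Delta^2$. By the chain rule and Pinsker's inequality, when $i$ is special it is pulled at most $u_i+\tau\Delta\sqrt{2u_i}$ times in expectation. The average over $i$ is at most
$$\tau/N+\tau\Delta\sqrt{2\tau/N}\le\tau/4,$$
since $N\ge8$.

As $M\tau\ge T/2$, the expected regret is at least
$$\frac{\mu\Delta M\tau}4\ge\frac\mu{96}\min\big\{T,\ \sqrt{NM_0T}\big\}.$$
Using $S\le KW$, version (i) gives the claimed bound with $\sqrt A$ in the denominator, and version (ii) gives it with $K$. In the better version, some fixed sequence attains the average. □

### D.2 Proofs of Corollary 1 and Theorem 4

For Corollary 1, fix $\gamma\in(0,1/4)$. Apply Theorem 2 with $\epsilon=W^{-1/2+\gamma}$ and $T=\lceil(16S^C)^{1/\alpha}\rceil$, which is polynomial in $W$. Then $KT/8\le T/16+\Lambda\epsilon T$, and so
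$$\Lambda\ge KW^{1/2-\gamma}/16\ge W^{-\gamma}\sqrt{KS}/16 .$$
Since $\gamma$ was arbitrary, the corollary follows.

For the upper bound in Theorem 4, use Theorem 1 with $\delta=1/T$, together with $Reg_T\le KT$. For the lower bound, note that
$$\Phi\le\min\{KT,\ S\sqrt{KAT}\}+\min\{KT,\ \sqrt{KS}\,\mathcal E\}.$$
Theorem 3 handles the first term. If $\mathcal E>0$, Theorem 2 with parameter $\gamma/2$ and $\epsilon=\mathcal E/T$ handles the second, because $\sqrt{KS}\le K\sqrt W$. For large $W$, the constants and the factor $\ln W$ are at most $W^{\gamma/2}$. □
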